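# Smooth Output Regulation of Second-Order Nonlinear Uncertain Systems with Vanishing Harmonics: Uniform Rates and Controller Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies global robust output regulation of second-order nonlinear uncertain systems by smooth time-invariant control laws that measure the state and the tracking error. The uncertainties range over known compact sets. The steady-state input is a finite sum of harmonics whose frequencies are unknown, bounded and uniformly separated. No excitation is assumed, so any amplitude may be arbitrarily small or zero. For every $p>0$, we construct a $C^\infty$ control law of order $O(1+p)$ under which the tracking error is at most a multiple of $(1+t)^{-p}$ plus a linear function of the size of an unmodeled input disturbance. The bound is uniform over the exogenous signals and over bounded sets of initial states. Without the disturbance, convergence is exponential for each individual exogenous signal. Conversely, suppose that an arbitrarily small sinusoid with infinitely many possible frequencies enters the linearized plant. Then every $C^2$ control law that vanishes at the origin and attains the uniform rate $t^{-p}$ has order at least $p-2$. For such plants, smooth laws attain every polynomial rate and no superpolynomial rate, and the least order needed grows linearly in $p$.

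## I. Introduction

Output regulation asks for a feedback law under which an uncertain plant tracks references and rejects disturbances produced by an autonomous exosystem. Its solution rests on the internal model principle [2], [3]. For nonlinear plants, the usual route is to attach an internal model and then stabilize the augmented system [4].

When the frequencies of the exosystem are unknown, the internal model must recover them from the signals in the loop. Adaptive internal models [5]–[7] give asymptotic regulation without excitation, although convergence of the parameters depends on it [7]. An unknown number of harmonics was treated in [8] for linear plants, and semiglobally and without adaptation in [10]. Generic internal models [9] were made explicit in [11], [12] by means of a Hankel matrix. On this basis, Lu, Guay, Harry, Wang and Cooper [1, Theorem 1] solved the global problem for second-order systems by a smooth nonadaptive law. Output feedback systems of arbitrary relative degree were considered in [13].

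The theorems in [1], [12], [13] assume that every modeled harmonic of the steady state has a nonzero amplitude. This excludes a reference that is switched off, or an uncertain nonlinear term whose coefficient may vanish. Weak harmonics are also the hardest to identify. It is therefore natural to ask how fast a smooth regulator can be in the worst case over all amplitudes. To our knowledge, this question has not been answered.

We answer it for the plants and the class of control laws considered in [1].

- First, we remove the nonvanishing assumption from [1, Theorem 1], together with its polynomial assumption on the steady-state velocity. We keep the separation of the frequencies, which the hypotheses of [1] imply.
- Second, we obtain any prescribed uniform rate $t^{-p}$ and a global linear gain from unmodeled input disturbances to the error. Convergence is uniformly exponential when the nonzero amplitudes are bounded below and the disturbance is absent.
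- Third, when a small sinusoid of uncertain frequency enters the linearized plant, we prove that uniform superpolynomial rates are impossible. The order of our law is then optimal in $p$ up to a factor depending only on the number of harmonics.

The construction has two new ingredients. A chain of $m$ integrators with a common cubic damping responds to a regressor of size $\delta$ on the time scale $\delta^{-1/m}$, whereas a gradient law needs $\delta^{-1}$. A product of annihilating polynomials, one for each possible number of harmonics, avoids any switching between model orders.

The other tools are known. The filter and the Hankel (Prony) formula are those of [1], [11]. Multiplication by the adjugate is the mixing step of [14], and the cubic damping resembles Oja's normalization [15]. Saturated high-gain differentiation goes back to [16]. The lower bound uses the Lyapunov–Perron integral equation and can be viewed as a quantitative form of the linear internal model principle [2]. A related rigidity property of internal models appears in [17].

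Section II formulates the problem, and Section III contains the results and proofs. Section IV applies them to the Duffing system. Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\operatorname{col}$ stacks vectors, $\operatorname{Adj}$ is the adjugate, and $\imath$ is the imaginary unit. Smooth means $C^\infty$. We fix a smooth function $\Psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Differential inequalities hold almost everywhere.

## II. Problem Formulation and Assumptions

Consider the plant

$$\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2,v,w)+b(v,w)(u+d),\tag{1}$$

with exosystem and tracking error

$$\dot v=S(\sigma)v,\qquad e=x_1-h(v,w).\tag{2}$$

The functions $f,b,h$ are smooth, $S$ is continuous, $b>0$, and $f(0,0,0,w)=h(0,w)=0$. We write $\mu=\operatorname{col}(v,w,\sigma)$. Its initial value lies in a known compact set $\mathbb V\times\mathbb W\times\mathbb S$. The unmodeled disturbance $d$ is measurable and bounded, and its bound $D=\sup_{t\ge0}|d(t)|$ is unknown. The setting of [1] is $d=0$.

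As in [1], a control law has the form

$$u=\varphi(\vartheta,e,x),\qquad \dot\vartheta=\phi(\vartheta,e,x),\qquad\vartheta\in\mathbb R^{n_\vartheta},\tag{3}$$

where $\varphi$ and $\phi$ vanish at the origin. We call $n_\vartheta$ its order.

**Problem 1 (regulation with uniform rate $p$).** Given $p>0$, find a smooth law (3), a function $\Gamma$ and a constant $\Gamma_0$ with the following property. For every $\mu(0)\in\mathbb V\times\mathbb W\times\mathbb S$, every $d$, every $\rho>0$ and every initial state with $\|\operatorname{col}(x(0),\vartheta(0))\|\le\rho$, the closed-loop solution exists and is bounded on $[0,\infty)$, and

$$|e(t)|\le\Gamma(\rho)(1+t)^{-p}+\Gamma_0D,\qquad t\ge0.\tag{4}$$

Any solution of Problem 1 solves the problem of [1], which asks for boundedness and $e(t)\to0$ when $d=0$.

The regulator equations have the solution

$$\mathbf x_1=h,\qquad \mathbf x_2=\frac{\partial h}{\partial v}Sv,\qquad \mathbf u=b^{-1}\Big(\frac{\partial\mathbf x_2}{\partial v}Sv-f(\mathbf x_1,\mathbf x_2,v,w)\Big).$$

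**Assumption 1.** For each $\sigma\in\mathbb S$, the eigenvalues of $S(\sigma)$ are simple and lie on the imaginary axis.

The eigenprojections of $S(\sigma)$ are then uniformly bounded, so $\mu(t)$ stays in a compact set $\mathbb M$. On this set, $0<b_0\le b\le b_1$ for some constants $b_0,b_1$.

**Assumption 2.** There are a known integer $n\ge1$ and known numbers $\Omega,\omega_*>0$ such that, for every $\mu(0)\in\mathbb V\times\mathbb W\times\mathbb S$,

$$\mathbf u(\mu(t))=\sum_{j=1}^nU_j\,\mathrm e^{\imath\omega_jt},\qquad \omega_j\in[-\Omega,\Omega],\qquad|\omega_i-\omega_j|\ge\omega_*\quad(i\ne j).\tag{5}$$

The numbers $\omega_j$ and $U_j\in\mathbb C$ depend on $\mu(0)$, and any $U_j$ may be zero.

Since $U_j$ is the time average of $\mathbf u\,\mathrm e^{-\imath\omega_jt}$, we have $|U_j|\le\max_{\mathbb M}|\mathbf u|$.

**Remark 1.** The hypotheses of [1] imply Assumption 2. There $\mathbf u$ is polynomial in $v$, which bounds the frequencies. Moreover, the frequencies are distinct and all $U_j$ are nonzero. The Hankel determinant $\det[\mathbf u^{(i+j-2)}|_{t=0}]_{i,j=1}^n$ is continuous in $\mu(0)$ and has modulus $\prod_j|U_j|\prod_{i<j}|\omega_i-\omega_j|^2$. By compactness, both the gaps and the amplitudes are bounded away from zero. We retain only the bound on the gaps.

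The next assumption is used only for the lower bound.

**Assumption 3.** The set $\mathbb V$ contains a neighborhood of the origin. For infinitely many $\omega>0$, there is $\sigma\in\mathbb S$ such that $S(\sigma)$ is block diagonal with first block $S_\omega=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix}$. For some $w_0\in\mathbb W$, the derivative of $\big(h(v,w_0),f(0,0,v,w_0)\big)$ with respect to $(v_1,v_2)$ is nonzero at $v=0$.

## III. Main Results

Assumptions 1 and 2 hold throughout Sections III-A to III-C. The design has two parameters, a chain length $m\ge1$ and a gain $K\ge1$.

The letter $c$ denotes positive constants independent of $m$, $K$ and $p$, whereas $C$ may depend on them. Both may change from line to line. Unless stated otherwise, neither depends on the initial state, on $\mu(0)$, on $d$ or on the time horizon.

### A. Internal model design

Let $q=n(n+3)/2\ge2n$. Choose a real monic Hurwitz polynomial $P_M$ of degree $q$. Let $M$ be its companion matrix, with ones on the superdiagonal, and let $N=\operatorname{col}(0,\dots,0,1)$. We use the filter

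$$\dot\eta=M\eta+Nu,\qquad\eta\in\mathbb R^q.\tag{6}$$

Put $a_j=U_j/P_M(\imath\omega_j)$, and number the harmonics so that $|a_1|\ge\dots\ge|a_n|$. Define

$$\eta^\star_l(t)=\sum_{j=1}^na_j(\imath\omega_j)^{l-1}\mathrm e^{\imath\omega_jt}\quad(1\le l\le q),\qquad\tilde\eta=\eta-\eta^\star.\tag{7}$$

Then $\eta^\star$ is the only solution of $\dot\eta^\star=M\eta^\star+N\mathbf u$ that is bounded on $\mathbb R$. In particular, it is real.

For $k=1,\dots,n$, set

$$\Theta_k(\eta)=[\eta_{i+l-1}]_{i,l=1}^k,\qquad\eta^{[k]}=\operatorname{col}(\eta_{k+1},\dots,\eta_{2k}),\qquad\Delta_k=\det\Theta_k,$$

$$W_k(\eta)=\Delta_k\operatorname{col}\big(\Delta_k,\,-\operatorname{Adj}[\Theta_k]\,\eta^{[k]}\big).$$

The map $W_k$ is polynomial. Where $\Delta_k\neq0$, it equals $\Delta_k^2\operatorname{col}(1,\alpha_k)$ with $\alpha_k(\eta)=-\Theta_k^{-1}\eta^{[k]}$.

Let $R=2+(1+\Omega)^n$. To each $k$ we attach a stage with states $\theta_k\in\mathbb R^k$ and $\zeta_k=\operatorname{col}(\zeta_{k,1},\dots,\zeta_{k,m})$, where $\zeta_{k,i}=\operatorname{col}(\zeta_{k,i}^0,\zeta_{k,i}^+)\in\mathbb R\times\mathbb R^k$:

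$$\dot\zeta_{k,i}=-\|\zeta_k\|^2\zeta_{k,i}+\zeta_{k,i+1}\quad(1\le i\le m),\qquad\zeta_{k,m+1}:=W_k(\eta),\tag{8a}$$

$$\dot\theta_k=\sum_{i=1}^m\zeta^0_{k,i}\big(\zeta^+_{k,i}-\zeta^0_{k,i}\theta_k\big)-\Psi(\|\theta_k\|^2-R^2)(1+\|\zeta_k\|^2)\theta_k.\tag{8b}$$

We call the last term of (8b) the leakage.

The vector $\theta_k$ defines the polynomial $A_k(\varsigma;\theta_k)=\varsigma^k+\sum_{l=1}^k\theta_{k,l}\varsigma^{l-1}$. With $\theta=\operatorname{col}(\theta_1,\dots,\theta_n)$, the output of the internal model is

$$\chi(\eta,\theta)=\sum_{l=1}^q\chi_l(\theta)\eta_l,\qquad\text{where}\quad\sum_{l=1}^q\chi_l(\theta)\varsigma^{l-1}=P_M(\varsigma)-\varsigma^n\prod_{k=1}^nA_k(\varsigma;\theta_k).\tag{9}$$

This is well defined because both polynomials on the right are monic of degree $q$.

For the analysis, introduce the residuals

$$\Phi_0=\sum_{j=1}^n|a_j|,\qquad\Phi_k(\theta_k)=\sum_{j=1}^n|a_j|\,|A_k(\imath\omega_j;\theta_k)|.$$

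Each $\Phi_k$ is convex and has Lipschitz constant at most $c$. By (7) and (9),

$$\mathbf u-\chi(\eta^\star,\theta)=\sum_{j=1}^na_j\mathrm e^{\imath\omega_jt}(\imath\omega_j)^n\prod_{k=1}^nA_k(\imath\omega_j;\theta_k).$$

Hence there is a constant $L_2$, depending only on $n$, $\Omega$ and $P_M$, such that

$$|\chi(\eta,\theta)-\mathbf u|\le L_2\Big(\|\tilde\eta\|+\min_{0\le k\le n}\Phi_k\Big)\quad\text{whenever all }\|\theta_k\|\le R+1.\tag{10}$$

Thus one accurate stage is enough, and the controller need not know which one it is. The next lemma identifies a stage that receives accurate data.

**Lemma 1.** There are $L,L_1\ge1$, depending only on $n,\Omega,\omega_*$, with the following property. Let $1\le k\le n$ and $\tau>0$, and suppose that

$$|a_k|\ge L\tau,\qquad|a_j|\le\tau\quad(j>k),\qquad\|\eta-\eta^\star(t)\|\le\tau.$$

Then

$$|\Delta_k(\eta)|\ge\tau^k,\qquad\|\alpha_k(\eta)\|\le R-1,\qquad\Phi_k(\alpha_k(\eta))\le L_1\tau.$$

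*Proof.* The constants in this proof depend only on $n,\Omega,\omega_*$. Let $\eta^\circ\in\mathbb C^q$ be the sum of the terms $j\le k$ in (7). Then $\|\eta-\eta^\circ\|\le c\tau$. By (5), the Vandermonde matrix $V=[(\imath\omega_j)^{i-1}]_{i,j=1}^k$ satisfies $\|V^{-1}\|\le c$. For every $\alpha\in\mathbb C^k$,

$$\Theta_k(\eta^\circ)=V\operatorname{diag}(a_j\mathrm e^{\imath\omega_jt})V^T,\qquad\Theta_k(\eta^\circ)\alpha+(\eta^\circ)^{[k]}=V\operatorname{col}_{j\le k}\big(a_j\mathrm e^{\imath\omega_jt}A_k(\imath\omega_j;\alpha)\big).\tag{11}$$

By the first identity, the smallest singular value of $\Theta_k(\eta)$ is at least $(L/c-c)\tau$. For large $L$ this is at least $L\tau/(2c)\ge\tau$, which gives the bound on $\Delta_k$.

Let $\alpha^\circ$ collect the nonleading coefficients of $\prod_{j\le k}(\varsigma-\imath\omega_j)$, so that $\|\alpha^\circ\|\le(1+\Omega)^n$. The second identity gives $\|\Theta_k(\eta)\alpha^\circ+\eta^{[k]}\|\le c\tau$. Therefore $\|\alpha_k(\eta)-\alpha^\circ\|\le c/L\le1$ for large $L$, and $\|\alpha_k(\eta)\|\le R-1$.

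Since $\Theta_k(\eta)\alpha_k+\eta^{[k]}=0$, it follows that $\|\Theta_k(\eta^\circ)\alpha_k+(\eta^\circ)^{[k]}\|\le c\tau$. By (11), the terms $j\le k$ of $\Phi_k(\alpha_k)$ are at most $c\tau$. So are the remaining terms, because $|a_j|\le\tau$ for $j>k$. ∎

We next show that a stage averages its data quickly even when $\Delta_k$ is very small. The index $k$ is omitted in this lemma and its proof.

**Lemma 2.** Let $\bar\rho\ge1$ and $\ell\ge2$, and let $\mathcal C$ be a closed convex subset of $\{\theta\in\mathbb R^k:\|\theta\|\le R\}$. Suppose that $\eta$ is continuous and that a solution of (8) satisfies, on $[0,T]$,

$$\|\zeta\|\le\bar\rho,\qquad\|\theta\|\le R+1,\qquad\Delta(\eta)^2\ge3\bar\rho\,(2m/\ell)^m,\qquad\alpha(\eta)\in\mathcal C.$$

Then, with $\gamma=1/(2+2R^2)$ and a constant $C$ depending only on $n,m,R,\bar\rho$,

$$\operatorname{dist}(\theta(t),\mathcal C)\le C\ell^m\,\mathrm e^{-\gamma t/\ell},\qquad0\le t\le T.$$

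*Proof.* We first bound the damping from below. Let $\psi(t)=\exp\int_0^t\|\zeta\|^2$. By (8a), $\frac{d}{dt}(\psi\zeta_i)=\psi\zeta_{i+1}$, and hence $(\psi\zeta_1^0)^{(m)}=\psi\Delta^2$.

For $[s,s+\ell]\subset[0,T]$, take the $m$-th forward difference of $\psi\zeta^0_1$ at $s$ with step $\ell/m$. It equals $(\ell/m)^m$ times a value of $\psi\Delta^2$ on $[s,s+\ell]$, so it is at least $3\cdot2^m\bar\rho\,\psi(s)$. It is also at most $2^m\bar\rho\,\psi(s+\ell)$. Thus $\psi(s+\ell)\ge3\psi(s)$, and

$$\int_s^t\|\zeta\|^2\ge\frac{t-s}{\ell}-1,\qquad0\le s\le t\le T.\tag{12}$$

Next, variation of constants gives

$$\zeta_i(t)=\int_0^tG_i(t,s)\operatorname{col}\big(1,\alpha(\eta(s))\big)\,ds+r_i(t),\qquad G_i(t,s)=\frac{(t-s)^{m-i}}{(m-i)!}\frac{\psi(s)}{\psi(t)}\Delta(\eta(s))^2,\tag{13}$$

where $r_i(t)=\psi(t)^{-1}\sum_{j=i}^m t^{j-i}\zeta_j(0)/(j-i)!$. Since $G_i\ge0$, the integral in (13) has the form $g_i\operatorname{col}(1,\bar\alpha_i)$, with $g_i=\int_0^tG_i\,ds\ge0$ and $\bar\alpha_i\in\mathcal C$.

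By (12), the vector $r=\operatorname{col}(r_1,\dots,r_m)$ satisfies, for some $C_1\ge1$,

$$\|r(t)\|\le C_1\ell^{m-1}\mathrm e^{-t/(2\ell)}=\ell^{-1}\mathrm e^{-(t-t_1)/(2\ell)},\qquad t_1:=2\ell\ln(C_1\ell^m).\tag{14}$$

Put $g=\sum_ig_i^2$. Then $\|\zeta\|^2\le g/\gamma+2\|r\|^2$. From (12) and (14),

$$\int_s^tg\ge\gamma\Big(\frac{t-s}{\ell}-2\Big),\qquad t_1\le s\le t\le T.\tag{15}$$

For $t\ge t_1$ we have $\|r\|\le1$ and $g_i\le\bar\rho+1$. Substituting (13) into (8b) therefore gives

$$\dot\theta=\sum_ig_i^2(\bar\alpha_i-\theta)-\Psi(\|\theta\|^2-R^2)(1+\|\zeta\|^2)\theta+\tilde r,\qquad\|\tilde r\|\le C\|r\|.\tag{16}$$

Let $\pi$ be the point of $\mathcal C$ nearest to $\theta$. Convexity gives $(\theta-\pi)^T(\bar\alpha_i-\theta)\le-\|\theta-\pi\|^2$. When the leakage is nonzero, $\|\theta\|>R\ge\|\pi\|$, and so $(\theta-\pi)^T\theta\ge0$. Consequently,

$$\tfrac{d}{dt}\operatorname{dist}(\theta,\mathcal C)\le-g\operatorname{dist}(\theta,\mathcal C)+C\|r\|.$$

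Using (14), (15) and $\gamma\le1/4$, we obtain $\operatorname{dist}(\theta(t),\mathcal C)\le C\mathrm e^{-\gamma(t-t_1)/\ell}$ for $t\ge t_1$. This also holds for $t\le t_1$, since the distance never exceeds $2R+1$. Finally, $\mathrm e^{\gamma t_1/\ell}\le C_1\ell^m$. ∎

### B. Error dynamics

Let $z=x-\mathbf x$, so that $z_1=e$ and $z_2=\dot e$. Then

$$\dot z_1=z_2,\qquad\dot z_2=F(z,\mu)+b(u+d-\mathbf u),\qquad F=f(z+\mathbf x,v,w)-f(\mathbf x,v,w).$$

Choose $s_0>0$ bounding $|\mathbf x_2|$ and $|\mathbf u|$ on $\mathbb M$. Let $\operatorname{sat}$ be a smooth function with Lipschitz constant one that is the identity on $[-s_0,s_0]$ and satisfies $|\operatorname{sat}|\le s_0+1$. Choose a smooth function $\kappa(x)\ge1$ with $\kappa(x)\ge|z_2+F(z,\mu)|$ for all $x\in\mathbb R^2$ and $\mu\in\mathbb M$.

The control law consists of (6), (8) and

$$\begin{aligned}\dot\xi&=K^2(e-\xi),\\u&=\operatorname{sat}\big(\chi(\eta,\theta)\big)-K\kappa(x)\Big[e+x_2-\operatorname{sat}\big(x_2-K^2(e-\xi)\big)\Big].\end{aligned}\tag{17}$$

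It is smooth, vanishes at the origin, and has order $(m+2)q-n+1$.

Define

$$y=z_1+z_2,\qquad\epsilon=z_2-K^2(e-\xi),\qquad\tilde\epsilon=\operatorname{sat}(\mathbf x_2+\epsilon)-\mathbf x_2,$$

$$\nu=\operatorname{sat}(\chi)-\mathbf u,\qquad\bar\eta=\tilde\eta-b^{-1}Nz_2.$$

With $s_1=2s_0+1$, we have $|\tilde\epsilon|\le\min\{|\epsilon|,s_1\}$ and $|\nu|\le\min\{|\chi-\mathbf u|,s_1\}$. Differentiation gives

$$\dot z_1=-z_1+y,\tag{18a}$$

$$\dot y=-bK\kappa\,(y-\tilde\epsilon)+z_2+F+b(\nu+d),\tag{18b}$$

$$\dot\epsilon=-K^2\epsilon+\dot z_2,\tag{18c}$$

$$\dot{\bar\eta}=M\bar\eta+b^{-1}MNz_2-b^{-1}NF-\frac{d\,b^{-1}}{dt}Nz_2-Nd.\tag{18d}$$

**Lemma 3.** Let $b_0K\ge4+b_1$. Every closed-loop solution exists and is bounded on $[0,\infty)$, and

$$\|z(t)\|\le c\big(\|z(0)\|\mathrm e^{-t/2}+1+D\big).\tag{19}$$

Moreover, there are constants $\bar z$ and $\bar\rho\ge1$ and a function $T_0$, with $\bar z$ independent of $K$ and $m$, for which the following holds. If $D\le1$ and the initial state has norm at most $\rho$, then for $t\ge T_0(\rho)$,

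$$\|z\|\le\bar z,\qquad\|\theta_k\|\le R+1\quad(1\le k\le n),\qquad\|\vartheta\|\le\bar\rho.\tag{20}$$

*Proof.* When $|y|\ge2s_1$, equation (18b) gives

$$\tfrac d{dt}|y|\le-\tfrac12b_0K\kappa|y|+\kappa+b_1s_1+b_1D\le-|y|+b_1D.$$

Hence $|y(t)|\le|y(0)|\mathrm e^{-t}+2s_1+b_1D$. With (18a), this proves (19) on the maximal interval of existence.

By (17), $|u|$ is bounded by a continuous function of $(e,x)$. The states $\xi$ and $\eta$ are stable linear filters of $e$ and $u$. For the stages,

$$\tfrac d{dt}\|\zeta_k\|\le-\|\zeta_k\|^3+\|\zeta_k\|+\|W_k(\eta)\|,$$

and, when $\|\theta_k\|\ge R+1$,

$$\theta_k^T\dot\theta_k\le\tfrac14\|\zeta_k\|^2-(1+\|\zeta_k\|^2)\|\theta_k\|^2\le-\|\theta_k\|^2.$$

All states are therefore bounded, and the solution is global.

For $D\le1$, apply these estimates successively to $z$, $(\xi,\eta)$, $\zeta_k$ and $\theta_k$. Each gives an ultimate bound independent of $\rho$, reached within a time depending only on $\rho$. We may take $\bar z=3c$ with $c$ from (19). ∎

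Fix $\lambda_0\in(0,1/2]$ with $\|\mathrm e^{Mt}\|\le c\,\mathrm e^{-2\lambda_0t}$. A *weight* is a positive $C^1$ function $\beta$ with $-\lambda_0\beta\le\dot\beta\le0$. On a finite horizon $[0,T]$, write $\|y\|_\beta=\sup_{0\le t\le T}\|y(t)\|/\beta(t)$, and likewise for other signals.

**Lemma 4.** There are constants $K^*\ge\max\{1,(4+b_1)/b_0\}$ and $c_*$, independent of $m$ and $K$, with the following property. If $K\ge K^*$ and (20) holds for all $t\ge0$, then for every weight and every horizon,

$$\|z\|_\beta+\|\tilde\eta\|_\beta\le\frac C{\beta(0)}+\frac{c_*}K\|\nu\|_\beta+c_*\|d\|_\beta.\tag{21}$$

*Proof.* Suppose that nonnegative functions $Y,Z$ satisfy $\dot Y\le-a(t)(Y-Z)$ with $a(t)\ge1$. Since $\lambda_0\le a/2$, the ratio $Y/\beta$ is nonincreasing whenever it exceeds $2\|Z\|_\beta$. Thus

$$\|Y\|_\beta\le Y(0)/\beta(0)+2\|Z\|_\beta.$$

Under (20), we have $|F|\le c\|z\|$, $\kappa\le c$ and $|\dot z_2|\le cK(\|z\|+|\epsilon|+|\nu|+|d|)$. Applying the preceding bound to (18a)–(18c) gives

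$$\begin{aligned}\|z\|_\beta&\le C/\beta(0)+c\|y\|_\beta,\\\|y\|_\beta&\le C/\beta(0)+2\|\epsilon\|_\beta+(c/K)\big(\|z\|_\beta+\|\nu\|_\beta+\|d\|_\beta\big),\\\|\epsilon\|_\beta&\le C/\beta(0)+(c/K)\big(\|z\|_\beta+\|\epsilon\|_\beta+\|\nu\|_\beta+\|d\|_\beta\big).\end{aligned}$$

For large $K$, these imply $\|z\|_\beta\le C/\beta(0)+(c/K)(\|\nu\|_\beta+\|d\|_\beta)$.

Finally, $\beta(s)\le\mathrm e^{\lambda_0(t-s)}\beta(t)$ for $s\le t$. Variation of constants in (18d) then gives $\|\tilde\eta\|_\beta\le C/\beta(0)+c(\|z\|_\beta+\|d\|_\beta)$, and (21) follows. ∎

### C. Robust output regulation with a prescribed uniform rate

Let $L_0=L_2\big(1+(n+2L_1)L^n\big)$. This constant is independent of $m$ and $K$.

**Theorem 1.** Under Assumptions 1 and 2, let $p>0$ and choose

$$m=\lfloor2np\rfloor+1,\qquad K\ge\max\{K^*,\,2^{p+1}c_*L_0\}.$$

Then the smooth control law (6), (8), (17) solves Problem 1 with rate $p$. Its order is at most $\tfrac12n(n+3)(2np+3)$.

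*Proof.* Lemma 3 gives existence and boundedness. If $D>1$, estimate (4) follows from (19).

Let $D\le1$, and move the time origin to $T_0(\rho)$, so that (20) holds for $t\ge0$. Fix a horizon $T$, and set

$$T_1=\max\{1,p/\lambda_0\},\qquad\beta(t)=(t+T_1)^{-p}+D,\qquad Q=1+\|\tilde\eta\|_\beta.$$

Then $\beta$ is a weight, $\beta(t/2)\le2^p\beta(t)$, $\|d\|_\beta\le1$ and $1/\beta(0)\le T_1^p$.

Fix $t\in[0,T]$, and let $\tau_0=2^pQ\beta(t)$. Then

$$\|\tilde\eta\|\le\tau_0\ \text{ on }[t/2,t],\qquad\tau_0\ge(t+T_1)^{-p}.$$

Let $k$ be the largest index with $|a_k|\ge L^{n-k+1}\tau_0$, and put $k=0$ if there is none.

If $k=0$, then $\Phi_0\le nL^n\tau_0$.

If $k\ge1$, the hypotheses of Lemma 1 hold throughout $[t/2,t]$ with $\tau=L^{n-k}\tau_0$. On this interval, therefore,

$$\Delta_k^2\ge(t+T_1)^{-2np},\qquad\alpha_k(\eta)\in\mathcal C:=\{\alpha\in\mathbb R^k:\ \|\alpha\|\le R,\ \Phi_k(\alpha)\le L_1L^n\tau_0\}.$$

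The set $\mathcal C$ is closed and convex. Lemma 2 applies on $[t/2,t]$ with $\ell=2m(3\bar\rho)^{1/m}(t+T_1)^{2np/m}$. Since $2np/m<1$, it gives

$$\operatorname{dist}(\theta_k(t),\mathcal C)\le C\ell^m\mathrm e^{-\gamma t/(2\ell)}\le C(t+T_1)^{-p}.$$

Hence $\Phi_k(\theta_k(t))\le L_1L^n\tau_0+C\beta(t)$, where $C$ does not depend on $Q$.

In both cases, (10) yields $|\nu(t)|\le L_0\tau_0+C\beta(t)$. Thus $\|\nu\|_\beta\le2^pL_0Q+C$. By (21) and the choice of $K$,

$$\|z\|_\beta+Q\le C+\tfrac12Q.$$

The number $Q$ is finite and $C$ is independent of $T$. Therefore

$$\|z(t)\|+\|\tilde\eta(t)\|\le C\big((1+t)^{-p}+D\big),\qquad t\ge0.\tag{22}$$

Return to the original time. Estimate (4) follows from (19) for $t\le T_0$. For $t\ge T_0$, it follows from (22) and $1+t\le(1+T_0)(1+t-T_0)$. ∎

The same law converges exponentially for each fixed exogenous signal.

**Corollary 1.** In the setting of Theorem 1, let $d=0$. For each $U_*>0$, there are $\lambda>0$ and a function $\Gamma_*$ such that

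$$|e(t)|\le\Gamma_*(\rho)\,\mathrm e^{-\lambda t}$$

whenever the initial state has norm at most $\rho$ and each $U_j$ is either zero or of modulus at least $U_*$. By Remark 1, convergence is thus uniformly exponential on bounded sets of initial states under the hypotheses of [1].

*Proof.* Here $C$ may also depend on $U_*$, but not on $\lambda$. Let $k$ be the number of nonzero amplitudes. Take $\beta(t)=\mathrm e^{-\lambda t}$ with $\lambda\le\lambda_0$, and let $Q=\|\tilde\eta\|_\beta$. We show that, for small $\lambda$ and after a time shift depending only on $\rho$ and $U_*$,

$$\|\nu\|_\beta\le L_0Q+C.\tag{23}$$

Then (21) bounds $\|z\|_\beta$ independently of the horizon, and (19) covers the initial interval.

For $k=0$, (23) follows from (10) after the shift by $T_0(\rho)$.

Let $k\ge1$. Then $|a_k|\ge a_*$ for some $a_*>0$ determined by $U_*$. By (22), after a time shift we have (20) and $\|\tilde\eta\|\le a_*/L$. At time $t$, Lemma 1 then applies with every positive $\tau\in[\|\tilde\eta(t)\|,a_*/L]$. It gives

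$$|\Delta_k|\ge(a_*/L)^k,\qquad\|\alpha_k\|\le R-1,\qquad\Phi_k(\alpha_k)\le L_1\|\tilde\eta\|.$$

Lemma 2 now applies with a fixed $\ell$ and with $\mathcal C$ the ball of radius $R-1$. After a further shift, the leakage of stage $k$ therefore vanishes. We use (13)–(16) from this last time origin, and take $\lambda\le\gamma/(2\ell)$.

By (12), $G_i(t,s)\le C\mathrm e^{-(t-s)/(2\ell)}$. Jensen's inequality gives

$$g_i\Phi_k(\bar\alpha_i)\le L_1Q\,\mathrm e^{-\lambda t}\int_0^tG_i(t,s)\,\mathrm e^{\lambda(t-s)}ds\le L_1Q\,\mathrm e^{-\lambda t}(g_i+C\lambda).$$

By (16) and the convexity of $\Phi_k$, for $t\ge t_1$,

$$\tfrac d{dt}\Phi_k(\theta_k)\le\sum_ig_i^2\big(\Phi_k(\bar\alpha_i)-\Phi_k(\theta_k)\big)+C\|r\|.$$

Hence $Y=\Phi_k(\theta_k)-L_1Q\,\mathrm e^{-\lambda t}$ satisfies

$$\dot Y\le-gY+C\lambda Q\,\mathrm e^{-\lambda t}+C\|r\|.$$

Since $\Phi_k(\theta_k)\le C$ on $[0,t_1]$, (14) and (15) give $\|\Phi_k(\theta_k)\|_\beta\le(L_1+C\lambda)Q+C$. Choose $\lambda$ with $C\lambda\le L_1$. Then (10) gives (23). ∎

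### D. The limit on the uniform rate

For a control law (3), let $E_\rho(t)$ be the supremum of $|e(t)|$ over all solutions defined on $[0,t]$ with $d=0$, $\mu(0)\in\mathbb V\times\mathbb W\times\mathbb S$ and initial state of norm at most $\rho$.

**Theorem 2.** Under Assumption 3, consider any $C^2$ control law (3). Let $\mathcal A$ be the Jacobian of the closed-loop system at the origin for $v=0$, $d=0$ and $w=w_0$. Let $J\le n_\vartheta+2$ be the size of the largest Jordan block of $\mathcal A$ on the imaginary axis, with $J=0$ if there is none. Then, for every $\rho>0$, there is $c_0>0$ such that

$$E_\rho(T)\ge c_0T^{-J}\qquad\text{for all }T\ge1.$$

*Proof.* The constants in this proof may depend on the law and on $\rho$. Fix $w=w_0$ and set all components of $v$ except the first two to zero, so that $v\in\mathbb R^2$. With $X=\operatorname{col}(x,\vartheta)$, the closed-loop system is

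$$\dot X=\mathcal AX+\mathcal Bv+\mathcal R(X,v),\qquad e=\mathcal EX-Hv+O(\|v\|^2).$$

Here $\mathcal EX=x_1$ and $H=\partial_vh(0,w_0)$. The remainder satisfies $\mathcal R(0,0)=0$, and its derivative is $O(\|X\|+\|v\|)$ near the origin.

We first choose a frequency that the linearization does not reject. Consider the rational function

$$\mathcal G(\varsigma)=\big(\mathcal E(\varsigma I-\mathcal A)^{-1}\mathcal B-H\big)\operatorname{col}(1,\imath).$$

If $H\ne0$, its limit at infinity is nonzero. If $H=0$, then $v$ enters the linearization only in the equation for $x_2$, through the real row $F_v=\partial_vf(0,0,0,w_0)$, which is nonzero by Assumption 3. In that case $\mathcal E\mathcal B=0$ and $\mathcal E\mathcal A\mathcal B=F_v$, so $\varsigma^2\mathcal G(\varsigma)\to F_v\operatorname{col}(1,\imath)\ne0$.

In both cases $\mathcal G$ has finitely many zeros. Fix a frequency $\omega$ from Assumption 3 such that $\pm\imath\omega$ are not eigenvalues of $\mathcal A$ and $\mathcal G(\imath\omega)\ne0$. Let $\Pi$ solve $\Pi S_\omega=\mathcal A\Pi+\mathcal B$. Then $(\mathcal E\Pi-H)\operatorname{col}(1,\imath)=\mathcal G(\imath\omega)$, and hence

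$$\delta:=\|\mathcal E\Pi-H\|>0.$$

Given $T\ge1$ and $\varepsilon>0$, choose a solution of $\dot v=S_\omega v$ with $\|v(t)\|\equiv\varepsilon$ and $(\mathcal E\Pi-H)v(T)=\delta\varepsilon$. We construct a closed-loop solution that stays near $\Pi v$ until time $T$.

Let $P_+$ be the spectral projection of $\mathcal A$ for the open right half-plane, and let $P_-=I-P_+$. Define

$$(\mathcal TY)(t)=\int_0^t\mathrm e^{\mathcal A(t-s)}P_-\mathcal R(\Pi v+Y,v)\,ds-\int_t^T\mathrm e^{\mathcal A(t-s)}P_+\mathcal R(\Pi v+Y,v)\,ds$$

on the closed ball of radius $\delta\varepsilon/4$ in $C([0,T];\mathbb R^{n_\vartheta+2})$. The Jordan form of $\mathcal A$ gives

$$\int_0^T\|\mathrm e^{\mathcal As}P_-\|\,ds+\int_0^\infty\|\mathrm e^{-\mathcal As}P_+\|\,ds\le CT^J.$$

For small $\varepsilon$, it follows that $\sup_t\|\mathcal TY\|\le CT^J\varepsilon^2$ on this ball, and that $\mathcal T$ has Lipschitz constant at most $CT^J\varepsilon$.

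Take $\varepsilon=\varepsilon_0T^{-J}$, with $\varepsilon_0$ small and independent of $T$. Then $\mathcal T$ is a contraction of the ball into itself. Its fixed point $Y$ gives a closed-loop solution $X=\Pi v+Y$ on $[0,T]$. After decreasing $\varepsilon_0$ if necessary, we have $\|X(0)\|\le\rho$, $v(0)\in\mathbb V$, and

$$|e(T)|\ge\delta\varepsilon-\tfrac14\delta\varepsilon-C\varepsilon^2\ge\tfrac12\delta\varepsilon_0T^{-J}.\qquad∎$$

**Corollary 2.** Under Assumptions 1–3, the least order $n_{\min}(p)$ of a smooth law (3) that solves Problem 1 with rate $p$ satisfies

$$p-2\le n_{\min}(p)\le\tfrac12n(n+3)(2np+3).$$

No single $C^2$ law (3) satisfies (4) for all $p$. In particular, none achieves an exponential bound that is uniform over the exogenous signals.

*Proof.* The upper bound is Theorem 1. Estimate (4) with $d=0$ and Theorem 2 give $p\le J\le n_\vartheta+2$, which proves the other assertions. ∎

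**Remark 2.** Theorem 2 explains the structure of (8). Under Assumption 3, a $C^2$ law with a Hurwitz closed-loop linearization has $J=0$, and its worst-case error does not tend to zero. Thus a $C^2$ design with an exponentially stable closed loop cannot be extended to amplitudes near zero. A law whose marginal modes are semisimple has $J\le1$ and cannot improve on $1/t$. The rate $t^{-p}$ requires a Jordan chain of length at least $p$, which (8a) supplies.

**Remark 3.** Theorem 1 does not cover harmonics whose frequencies can come arbitrarily close, and its gain bound is conservative. Theorem 2 does not cover nonsmooth, hybrid or time-varying laws.

## IV. Application to the Duffing System

The example in [1] is

$$\dot x_1=x_2,\qquad\dot x_2=-c_3x_2-c_1x_1-c_2x_1^3+u+v_2,\qquad\dot v=S_\sigma v,\qquad e=x_1-v_1,$$

with $c_i\in[-2,2]$, $\sigma\in[0.1,2]$ and $v(0)\in[-3,3]^2$. Its steady-state input is

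$$\mathbf u=(c_1-\sigma^2)v_1+(c_3\sigma-1)v_2+c_2v_1^3.$$

The frequencies are $\pm\sigma$ and $\pm3\sigma$. The amplitudes at $\pm3\sigma$ have modulus $|c_2|\,\|v(0)\|^3/8$. They vanish when $c_2=0$ or $v(0)=0$, so the nonvanishing assumption of [1] holds on only part of this uncertainty set.

Assumptions 1 and 2 hold on the whole set, with $n=4$, $\Omega=6$ and $\omega_*=0.2$. Assumption 3 holds because $h=v_1$. Theorem 1 therefore gives, for every $p>0$, one smooth law that satisfies (4) on the whole set. By Corollary 1, when $d=0$ its error decays exponentially for each choice of the parameters. Corollary 2 gives

$$p-2\le n_{\min}(p)\le112p+42.$$

## V. Conclusion

We have solved the global robust output regulation problem for second-order nonlinear uncertain systems by a smooth control law, for separated frequencies and arbitrary, possibly vanishing, amplitudes in the prescribed compact range. The law attains any prescribed uniform polynomial rate and has a linear gain from unmodeled input disturbances to the error. When a small sinusoid of uncertain frequency enters the linearized plant, no $C^2$ law of the class considered attains a superpolynomial uniform rate. The least order needed for the rate $t^{-p}$ is then $\Theta(p)$ as $p\to\infty$. The sharp dependence on the number of harmonics and the case of colliding frequencies are not settled here.
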